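\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ar}[1]{\xrightarrow{#1}}
\newcommand{\V}[1]{\langle #1\rangle}
\newcommand{\quo}{\mathbin{\%}}
\newcommand{\rf}{\sqsubseteq_r}
\newcommand{\prd}[1]{\mathbin{\Pi_{#1}}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{Realisable Timed Specifications: A Short Proof of the Weakest
Congruence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short, self-contained proof of the main theorem of
the realisable timed specification theory of Chilton, Kwiatkowska and
Wang~\cite{CKW13}: substitutive equivalence is a congruence for parallel
composition, disjunction, conjunction and quotient, and is the weakest one
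that preserves freedom from incompatibility errors. The setting is theirs.
Systems are time additive and may be non-deterministic, and both they and
their determinisations are non-zeno.

The proof needs no strategy semantics and no laws for composing games. We
describe a system by a function from timed traces to $\{-1,0,1\}$. Two
systems are compatible when their functions have a non-negative sum, and
realisation raises a function to the least one that belongs to a
specification. The theorem then reduces to a few inequalities. An example
shows that the original constructions need the assumption on
determinisations.
\end{abstract}

\begin{keyword}
timed interfaces \sep specification theory \sep substitutive refinement
\sep weakest congruence \sep conjunction \sep quotient
\end{keyword}

\end{frontmatter}

\section{Introduction}

A real-time system can be developed one component at a time only if a part
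may be exchanged for an equivalent part without disturbing the whole. The
central question about a specification theory is therefore whether its
equivalence is a congruence for the operators that assemble systems.

Chilton, Kwiatkowska and Wang answered this question first for components
that can stop time~\cite{CKW12}, and then for \emph{realisable} components,
which cannot~\cite{CKW13}. The second case is harder. An environment that
must let time pass may be unable to avert an error that still lies ahead,
and a conjunction or quotient may demand behaviour that no component can
deliver. Two transformations, \emph{normalisation} and \emph{realisation},
remove these defects. The congruence theorem~\cite[Theorem~5]{CKW13} is
then reached by interpreting specifications as closed sets of strategies in
a three-player game and studying how the transformations distribute over
the operators. That route passes through seventeen lemmas, whose proofs are
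omitted or only indicated.

We show that one property of realisation is enough. Order systems trace by
trace, with an error below a normal state and a normal state below a
timestop. Then \emph{the realisation of a non-zeno deterministic system is
the least specification above it}. Applied to a component with its roles
reversed, this yields a single environment that decides refinement. Applied
to products, it shows that conjunction and quotient are the coarsest
solutions of the problems they are meant to solve, and so are monotone in
the appropriate sense. Parallel composition is handled by moving one
operand into the environment. No result of~\cite{CKW12,CKW13} is assumed.

Two points fix the scope. First, \cite{CKW13} admits only non-zeno systems
and counts determinisations among them. We make this assumption explicit
wherever it is used; monotonicity of parallel composition and disjunction
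does not need it for determinisations. Second, \cite{CKW13} defines each
transformation in two ways, by backpropagation and by a game. We use
backpropagation, and prove in an appendix that the games give the same
result whenever they return a specification.

\paragraph{Outline}
Section~\ref{sec:frame} recalls the framework. Section~\ref{sec:verdict}
introduces the three-valued functions and computes them for composite
systems. Section~\ref{sec:real} treats realisation and characterises
refinement, and Section~\ref{sec:cong} proves the theorem.
Section~\ref{sec:zeno} examines zeno determinisations. Earlier work is
discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl}
concludes.

\section{Timed Specifications}
\label{sec:frame}

This section collects the definitions of~\cite{CKW13} that are needed to
state the theorem.

\subsection{Timed I/O transition systems}

\paragraph{Timed traces}
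An \emph{alphabet} is a pair $(I,O)$ of disjoint sets of inputs and
outputs, and $A=I\cup O$. A \emph{trace} is a finite sequence of actions
and delays $d\ge 0$, in which adjacent delays are added and zero delays are
dropped. We write concatenation as juxtaposition and call $u$ a
\emph{prefix} of $uv$, so a prefix may end inside a delay.
\emph{Projection} onto a set of actions deletes all other actions. An
infinite trace is \emph{zeno} if it has infinitely many actions and finite
duration.

\paragraph{Systems}
A \emph{system} has an alphabet, an initial state, and transitions labelled
by actions and positive delays. Its states are the \emph{plain} states, the
error state $\bot$ and the timestop state $\top$. The last two have a
self-loop for every label and no other transitions. Unreachable states are
ignored. A system is \emph{closed} if it has no inputs, and
\emph{$\bot$-free} if it cannot reach $\bot$.

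\begin{definition}
A \emph{specification} is a system that has no transition from a plain
state to $\top$ and satisfies the following.
\begin{itemize}
\item[(S1)] \emph{Time additivity:} $s\ar{d+d'}s''$ iff
  $s\ar{d}s'\ar{d'}s''$ for some $s'$.
\item[(S2)] \emph{Non-zenoness:} no execution through plain states has a
  zeno trace.
\item[(S3)] Every state enables every input (an unwanted input leads to
  $\bot$).
\item[(S4)] Every state enables all delays, or can execute $d\,b$ for some
  $d\ge 0$ and $b\in O$.
\end{itemize}
\end{definition}

Condition (S4) is the semi-$\top$ freedom of~\cite{CKW13}. We also write
$\bot$ and $\top$ for the specifications that start in these states. The
\emph{unrealisable} specification $\top$ is included because conjunction
and quotient can produce it.

\subsection{Operators and refinement}

\paragraph{Completion and determinisation}
The \emph{$\top$-completion} of a system sends every disabled output and
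delay to $\top$, and \emph{$\top$-removal} deletes the output and delay
transitions from plain states to $\top$. We call a time-additive system
\emph{total} if each state has exactly one transition for each label. The
\emph{determinisation} $P^D$ of a specification $P$ is the total system
given by the subset construction, where a set containing $\bot$ is replaced
by $\bot$, and $\emptyset$ and $\{\top\}$ are replaced by $\top$. For a
total system $M$, the system $\neg M$ is obtained by exchanging inputs with
outputs and $\bot$ with $\top$.

\paragraph{Products}
The product $P\prd{\otimes}Q$ runs the $\top$-completions of $P$ and $Q$
side by side, synchronising on delays and shared actions. Two plain states
combine to a plain pair. All other combinations are given by the table
below, where $\bot<\text{plain}<\top$. If the result is a plain state of
one operand, that operand continues alone.

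\begin{center}
\small
\begin{tabular}{c|l|l|p{0.27\textwidth}}
$\otimes$ & composable if & outputs & $s\otimes t$\\ \hline
$\parallel$ & $O_P\cap O_Q=\emptyset$ & $O_P\cup O_Q$ &
  $\top$ if either is $\top$, else $\bot$\\
$\vee$ & equal alphabets & $O_P$ & the smaller of $s,t$\\
$\wedge$ & equal alphabets & $O_P$ & the larger of $s,t$\\
$\%$ & $A_Q\subseteq A_P$, $O_Q\subseteq O_P$ & $O_P\setminus O_Q$ &
  $\neg(\neg s\parallel t)$
\end{tabular}
\end{center}

\noindent
The remaining actions of $A_P\cup A_Q$ are inputs. As in~\cite{CKW13},
every constructed system is understood to be time additive: consecutive
delays can be merged, and a delay that enters $\bot$ or $\top$ on the way
ends there.

\paragraph{Backpropagation}
A plain state of a total system $M$ is \emph{auto-$\top$} if some input
leads from it to $\top$. It is \emph{semi-$\top$} if some delay leads from
it to $\top$, and so does every trace $d\,b$ with $d\ge0$ and $b\in O$. The
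\emph{realisation} $M^R$ is obtained by collapsing such states to $\top$
until none is left (transfinitely if necessary) and then applying
$\top$-removal. The \emph{normalisation} $P^N$ is the total system obtained
from $P^D$ by the dual collapsing process, in which the roles of
$\top,\bot$ and of $I,O$ are exchanged.

\begin{definition}
For composable specifications $P$ and $Q$, the systems $P\parallel Q$ and
$P\vee Q$ are the $\top$-removals of the corresponding products.
Conjunction, quotient and \emph{mirror} are
\[
P\wedge Q=(P^N\prd{\wedge}Q^N)^R,\qquad
P\quo Q=(P^N\prd{\%}Q^D)^R,\qquad
P^\neg=(\neg P^D)^R .
\]
\end{definition}

\begin{definition}
An \emph{environment} for a specification $P$ with alphabet $(I,O)$ is a
specification $E$ with alphabet $(O,I)$. It is \emph{compatible} with $P$
if $P\parallel E$ is $\bot$-free. For specifications with equal alphabets,
$P\rf Q$ (read ``$Q$ refines $P$'') means that every environment compatible
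with $P$ is compatible with $Q$. We write $P\simeq_r Q$ if $P\rf Q$ and
$Q\rf P$.
\end{definition}

The environment $\top$ is compatible with everything, so admitting it does
not change $\rf$.

\paragraph{Assumption on determinisations}
We call $P$ \emph{tame} if $P^D$ is non-zeno. In~\cite{CKW13} this is part
of the standing assumption: Section~2.2 there requires all systems to be
non-zeno, and Section~4 treats $P^D$ as a specification. By K\"onig's
lemma, $P$ is tame whenever each state has finitely many successors under
each label. In particular, every specification given by a timed I/O
automaton is tame.

\section{Verdicts and Composition}
\label{sec:verdict}

Give $\bot$, the plain states and $\top$ the values $-1$, $0$ and $1$
respectively.

\begin{definition}
A \emph{verdict} is a function $f$ from traces to $\{-1,0,1\}$ such that
$f(u)\ne0$ implies $f(uv)=f(u)$. The verdict $\V{P}$ of a specification or
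total system $P$ maps $w$ to the least value of a state that $P$ can reach
on $w$, and to $1$ if there is no such state.
\end{definition}

Order, sum, negation, $\min$ and $\max$ are taken pointwise. A verdict is
applied to a trace over a larger alphabet by projecting the trace first. We
need one further operation:
\[
(f\parallel g)(w)=
\begin{cases}
-1 & \text{if $f(u)+g(u)<0$ for some prefix $u$ of $w$,}\\
\phantom{-}0 & \text{if $f(w)=g(w)=0$,}\\
\phantom{-}1 & \text{otherwise.}
\end{cases}
\]
This is a verdict, since in the third case $f$ or $g$ has the value $1$ and
keeps it. A total system reaches exactly one state on each trace, so for
total $M$ and $M'$ the table gives
\begin{equation}
\label{eq:prod}
\begin{aligned}
\V{M\prd{\wedge}M'}&=\max(\V{M},\V{M'}),\\
\V{M\prd{\%}M'}&=-\bigl((-\V{M})\parallel\V{M'}\bigr).
\end{aligned}
\end{equation}

\begin{lemma}[Rotation]
\label{lem:rot}
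The condition $(f\parallel g)+h\ge0$ is symmetric in the verdicts $f$, $g$
and $h$.
\end{lemma}

\begin{proof}
We show that it fails iff at some trace $f$, $g$ and $h$ are all at most
$0$ and not all $0$. At such a trace either $f=g=0$ and $h=-1$, or
$f\parallel g=-1$ and $h\le0$, so the condition fails. Conversely, suppose
it fails at $w$. Then $h\le0$ at $w$, and hence at every prefix of $w$. If
$(f\parallel g)(w)=0$, the required trace is $w$. Otherwise it is a prefix
$u$ of $w$ with $f(u)+g(u)<0$.
\end{proof}

\begin{lemma}
\label{lem:comp}
For composable specifications $P$ and $Q$, the systems $P\parallel Q$ and
$P\vee Q$ are specifications, with
\[
\V{P\parallel Q}=\V{P}\parallel\V{Q},\qquad
\V{P\vee Q}=\min(\V{P},\V{Q}).
\]
They are tame if $P$ and $Q$ are.
\end{lemma}

\begin{proof}
The operand $\top$ is absorbing for $\parallel$ and neutral for $\vee$, so
assume that neither operand is $\top$. Delays of a product can be split
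because those of the operands can, which gives (S1). Condition (S3) is
inherited.

\emph{Parallel composition.} By (S1), executions of $P$ and $Q$ on the
projections of a trace $w$ can be cut at the same instants and paired. So
$P\parallel Q$ reaches a plain state on $w$ iff both operands do. It
reaches $\bot$ on $w$ iff both execute some prefix of $w$ on which one of
them reaches $\bot$. This is the stated formula. A zeno plain execution
would contain infinitely many actions of one operand, so (S2) holds. For
(S4), consider a plain pair $(s,t)$. The delays enabled at $s$ and at $t$
form initial intervals, so we may assume that $t$ enables every delay that
$s$ does. If $s$ enables all delays, so does the pair. Otherwise $s$ can
execute some $d\,b$ with $b\in O_P$. Then $t$ can wait for $d$ and either
accept $b$ as an input or ignore it, so the pair can execute $d\,b$.

\emph{Disjunction.} A plain pair can execute exactly the traces that one of
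its members can, and reaches $\bot$ on exactly the traces on which one of
them does. This gives the formula and (S4). A plain execution follows at
least one operand throughout, which gives (S2).

\emph{Tameness.} A specification is tame iff its verdict does not vanish on
all finite prefixes of any zeno trace. If $\V{P}\parallel\V{Q}$ vanishes
along a zeno trace, then both verdicts do, and one of the two projections
is zeno. If $\min(\V{P},\V{Q})$ does, then one of the verdicts vanishes on
arbitrarily long prefixes, and hence on all of them.
\end{proof}

In particular, for an environment $E$ of $P$,
\begin{equation}
\label{eq:compat}
E\text{ is compatible with }P\iff\V{P}+\V{E}\ge0 .
\end{equation}
Thus $\V{P}\le\V{Q}$ implies $P\rf Q$.

\paragraph{Hiding}
To turn a context into an environment we must conceal the outputs that the
component does not see. Non-zenoness ensures that this creates no timelock.

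\begin{lemma}
\label{lem:hide}
Let $K$ be a specification with alphabet $(I,O\uplus\Delta)$. There is a
specification $K\setminus\Delta$ with alphabet $(I,O)$ such that
\[
\V{K\setminus\Delta}(v)=\min\{\V{K}(w): w\text{ projects to }v\}.
\]
\end{lemma}

\begin{proof}
If $K$ can reach $\bot$ by actions of $\Delta$ alone, take $\bot$.
Otherwise keep the states and initial state of $K$, and put $s\ar{\alpha}s'$
whenever $K$ can go from $s$ to $s'$ on a trace that projects to $\alpha$.
Every factorisation of a projected trace lifts to the trace itself, which
gives the formula and (S1). Conditions (S2) and (S3) are inherited.

For (S4), start at $s$ and apply (S4) in $K$ repeatedly, for as long as it
supplies a trace $d\,b$ with $b\in\Delta$ and the state is plain. If this
stops, we have reached a state that enables all delays or can execute
$d\,b$ with $b\in O$. The same then holds for $s$ in $K\setminus\Delta$. If
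it never stops, the elapsed time is unbounded by (S2), so $s$ enables all
delays in $K\setminus\Delta$.
\end{proof}

\section{Realisation and Refinement}
\label{sec:real}

The next lemma says that $M^R$ is the least specification above $M$.

\begin{lemma}[Realisation]
\label{lem:real}
Let $M$ be a non-zeno total system. Then $M^R$ is a tame specification, and
every specification $X$ with the same alphabet satisfies
\[
\V{X}\ge\V{M}\iff\V{X}\ge\V{M^R}.
\]
\end{lemma}

\begin{proof}
No auto-$\top$ or semi-$\top$ state remains at the end of the process,
which gives (S3) and (S4). Moreover $M^R$ is deterministic and time
additive, and its plain executions are executions of $M$. So it is a tame
specification. Collapsing states to $\top$ only raises the verdict, which
proves the implication from right to left.

Now let $\V{X}\ge\V{M}$, and let $T$ be the prefix-closed set of traces on
which $\V{X}\le0$. Applying (S3) and (S4) to a state that $X$ reaches on
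$u\in T$, we see that
\begin{itemize}
\item $ua\in T$ for every input $a$, and
\item $ud\in T$ for every $d$, or $udb\in T$ for some $d$ and some output
  $b$.
\end{itemize}
Initially no trace of $T$ leads to $\top$ in $M$. As long as this is so,
the two properties show that no trace of $T$ leads to an auto-$\top$ or
semi-$\top$ state. By induction on the stages, no trace of $T$ ever passes
through a collapsed state. Hence $\V{M^R}=\V{M}\le\V{X}$ on $T$. Outside
$T$ we have $\V{X}=1$.
\end{proof}

Normalising $P^D$ and realising $\neg P^D$ are the same process, so
\begin{equation}
\label{eq:dual}
\V{P^N}=-\V{P^\neg}.
\end{equation}

\begin{proposition}
\label{prop:mirror}
Let $P$ be a tame specification and $X$ any specification with the same
alphabet. Then
\[
P\rf X\iff P^\neg\text{ is compatible with }X\iff\V{X}\ge\V{P^N}.
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:compat} and Lemma~\ref{lem:real} for $M=\neg P^D$, the
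environments compatible with $P$ are the $E$ with $\V{E}\ge\V{P^\neg}$, and
$P^\neg$ is one of them. By~\eqref{eq:compat}, they are all compatible with
$X$ iff $P^\neg$ is, that is, iff $\V{X}+\V{P^\neg}\ge0$. Now
use~\eqref{eq:dual}.
\end{proof}

\paragraph{Remark}
Since $P^\neg$ is tame, refinement between tame specifications is unchanged
if only tame environments are allowed. Also, for tame $P$ and $Q$,
Lemma~\ref{lem:real} turns $\V{P^\neg}\ge-\V{Q}$ into
$\V{P^\neg}\ge\V{Q^\neg}$. So $P\rf Q$ iff $\V{P^N}\le\V{Q^N}$, which is
the trace characterisation stated in~\cite[Theorem~6]{CKW13}.

\paragraph{Example}
Let $P$ have no outputs, reject every input and time out after one time
unit. The initial state of $\neg P^D$ is semi-$\top$, so $P^\neg=\top$ and
$\V{P^N}=-1$. Thus $P\simeq_r\bot$, although their verdicts differ.

\section{The Weakest Congruence}
\label{sec:cong}

We first identify conjunction and quotient in terms of refinement. A
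solution of a problem is \emph{coarsest} if every solution refines it.

\begin{proposition}
\label{prop:univ}
Let $P$ and $Q$ be tame specifications, composable for the operator
concerned. Then $P\wedge Q$ and $P\quo Q$ are tame specifications. Among
the specifications $X$ with their respective alphabets,
\begin{enumerate}
\item $P\wedge Q$ is a coarsest solution of $P\rf X$ and $Q\rf X$;
\item $P\quo Q$ is a coarsest solution of $P\rf X\parallel Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
A plain execution of $P^N\prd{\wedge}Q^N$ follows one of its operands
throughout, and a plain execution of $P^N\prd{\%}Q^D$ follows $P^N$. So
both products are non-zeno, and Lemma~\ref{lem:real} applies to them. Using
Proposition~\ref{prop:mirror}, and then~\eqref{eq:prod} with
Lemma~\ref{lem:real}, we get
\begin{align*}
P\rf X\text{ and }Q\rf X
&\iff\V{X}\ge\max(\V{P^N},\V{Q^N})\\
&\iff\V{X}\ge\V{P\wedge Q}.
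\end{align*}
For the quotient, $X\parallel Q$ has the alphabet of $P$. The same two
steps, with a rotation between them, give
\begin{align*}
P\rf X\parallel Q
&\iff(\V{X}\parallel\V{Q})-\V{P^N}\ge0\\
&\iff\bigl((-\V{P^N})\parallel\V{Q}\bigr)+\V{X}\ge0\\
&\iff\V{X}\ge\V{P\quo Q}.
\end{align*}
In each case the composite is a solution with the least verdict.
By~\eqref{eq:compat} it is a coarsest solution.
\end{proof}

A preorder $\preceq$, relating specifications with equal alphabets,
\emph{preserves error freedom} if $X$ is $\bot$-free whenever $P\preceq X$
and $P$ is closed and $\bot$-free. As usual, a precongruence reverses
direction in the divisor of a quotient.

\begin{theorem}
\label{thm:main}
Let $P\rf P'$ and $Q\rf Q'$. Subject to composability:
\begin{enumerate}
\item $P\parallel Q\rf P'\parallel Q'$ and $P\vee Q\rf P'\vee Q'$;
\item if the four specifications are tame, then $P\wedge Q\rf P'\wedge Q'$
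  and $P\quo Q'\rf P'\quo Q$.
\end{enumerate}
On tame specifications, $\rf$ is the weakest precongruence, and $\simeq_r$
the weakest congruence, for $\parallel$, $\vee$, $\wedge$ and $\%$ that
preserves error freedom.
\end{theorem}

\begin{proof}
\emph{Parallel composition.} Let $E$ be an environment for $P\parallel Q$.
The specification $Q\parallel E$ has inputs $O_P$, and all other actions of
$A_P\cup A_Q$ are its outputs. Hence
$F=(Q\parallel E)\setminus(A_Q\setminus A_P)$ is an environment for $P$. By
Lemmas~\ref{lem:rot}--\ref{lem:hide},
\[
\V{P\parallel Q}+\V{E}\ge0
\iff\V{P}+\V{Q\parallel E}\ge0
\iff\V{P}+\V{F}\ge0 .
\]
The same holds for $P'$, with the same $F$. So $P\rf P'$ gives
$P\parallel Q\rf P'\parallel Q$. By symmetry,
$P'\parallel Q\rf P'\parallel Q'$.

\emph{Disjunction.} By Lemma~\ref{lem:comp} and~\eqref{eq:compat}, an
environment is compatible with a disjunction iff it is compatible with both
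operands. The claim follows.

\emph{Conjunction.} The specification $P'\wedge Q'$ refines $P'$ and $Q'$,
and hence $P$ and $Q$. By Proposition~\ref{prop:univ} it refines
$P\wedge Q$.

\emph{Quotient.} For $X=P'\quo Q$ we have
$P\rf P'\rf X\parallel Q\rf X\parallel Q'$. By
Proposition~\ref{prop:univ}, $X$ refines $P\quo Q'$.

Tame specifications are closed under the four operators, so on them $\rf$
is a precongruence and $\simeq_r$ is a congruence.

\emph{Error freedom.} If a tame $P$ is $\bot$-free, normalisation collapses
nothing, so $\V{P^N}=\V{P}\ge0$. By Proposition~\ref{prop:mirror}, every
refinement of $P$ is $\bot$-free.

\emph{Weakest.} Let $\preceq$ be a precongruence for $\parallel$ on tame
specifications that preserves error freedom, and let $P\preceq X$. Then
$P\parallel P^\neg\preceq X\parallel P^\neg$. The left side is closed and
$\bot$-free, so the right side is $\bot$-free. Thus $P\rf X$ by
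Proposition~\ref{prop:mirror}. If $\preceq$ is symmetric, it is therefore
contained in $\simeq_r$.
\end{proof}

\section{A Zeno Example}
\label{sec:zeno}

The proof is now complete. This section shows why the non-zeno assumption
has to cover determinisations, and what remains true without it.

Let $Z$ have no inputs and one output $b$. With its first $b$ it chooses a
number $n$, emits $n$ further copies of $b$, all at time zero, and then
idles forever. This is a closed, $\bot$-free specification, but it is not
tame. A compatible environment other than $\top$ would have to accept every
$b^n$ without error, contrary to (S2). Hence $Z\simeq_r\bot$, and error
freedom is not preserved.

Congruence for $\wedge$ fails too. Backpropagation leaves $Z^D$ unchanged.
If $W$ idles forever without emitting $b$, then $Z\wedge W=\top$, whereas
$\bot\wedge W$ has the verdict of $W$. The environment $\bot$ tells these
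apart.

The second failure can be repaired by taking Lemma~\ref{lem:real} as the
definition of realisation.

\begin{proposition}
Conjunction and quotient can be defined on all composable specifications,
with unchanged verdicts on tame operands, so that part~2 of
Theorem~\ref{thm:main} holds without tameness.
\end{proposition}

\begin{proof}
The pointwise minimum of any set of verdicts of specifications is the
verdict of a specification. To see this, discard the specification $\top$.
Take $\top$ if nothing is left, and $\bot$ if $\bot$ is present. Otherwise
form the disjoint union on plain states, and add a fresh initial state that
has the outgoing transitions of all the old initial states.

So for every total $M$ there is a specification with the least verdict
above $\V{M}$. Use it as $M^R$, and put $P^N=\neg((P^\neg)^D)$. Then
\eqref{eq:dual} and the equivalence in Lemma~\ref{lem:real} hold by
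definition, and by that lemma no verdict changes for tame operands. The
proofs of Propositions~\ref{prop:mirror} and~\ref{prop:univ} and of part~2
now apply with all mention of tameness omitted.
\end{proof}

\section{Comparison with Related Work}
\label{sec:related}

The framework and the theorem are due to Chilton, Kwiatkowska and
Wang~\cite{CKW13}. They also state the content of
Proposition~\ref{prop:mirror}, the intended meaning of conjunction and
quotient, and the closure of specifications under parallel composition and
hiding. A verdict is a numerical notation for a contract in the sense of
their Appendix~B. Lemma~\ref{lem:real} corresponds to their statement that
realisation retains exactly the realisable strategies. What is different
here is the argument. By comparing a system directly with arbitrary
specifications, we dispense with strategies, the coin player, the closure
operations on strategy sets and the distributivity lemmas. We do not
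reprove their results on the strategy semantics itself. Their earlier
theory~\cite{CKW12} lets environments stop time, so realisation does not
arise there.

Several ingredients are classical in untimed theories. Deciding refinement
by a mirror, after propagating errors backwards over outputs, goes back to
Dill~\cite{Dill}. Verhoeff~\cite{Verhoeff} describes processes by
many-valued functions on traces and obtains the quotient from the mirror.
Negulescu~\cite{Negulescu} develops the algebra of a three-way
classification of executions. Lemma~\ref{lem:rot} and its use for the
quotient adapt their ideas. Absorbing a context into the test is standard
in testing semantics~\cite{DNH}. Chilton's thesis~\cite{Chilton} builds a
specification theory in Dill's style, and Bujtor and Vogler~\cite{BV}
determine coarsest precongruences for untimed interface automata. Incer et
al.~\cite{Incer} axiomatise the mirror formula for quotients, taking
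monotonicity of composition as a hypothesis.

Among timed theories, game-based compatibility originates with timed
interfaces~\cite{AHS}. The theory of David et al.~\cite{David}, given full
proofs by Goorden et al.~\cite{Goorden}, calls condition (S4)
\emph{independent progress}. It shows that pruning preserves the set of
implementations, which is a branching-time counterpart of
Lemma~\ref{lem:real}. That theory concerns deterministic systems under
alternating simulation, and so a different preorder.

\section{Conclusion and Future Work}
\label{sec:concl}

Under the non-zeno assumptions of~\cite{CKW13}, the weakest congruence
theorem rests on three facts: compatibility is symmetric in three parties,
hiding creates no timelock, and realisation gives the least specification
above a system. The same facts may be a useful guide for other quantitative
interface theories. We have not considered algorithms, and a natural next
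question is for which timed automata the least specification has an
effectively computable finite presentation.

\appendix

\section{Games and Backpropagation}
\label{app:games}

Here we check that the game definitions of~\cite{CKW13} lead to the same
operators. Nothing above depends on this appendix.

\paragraph{Strategies}
A \emph{strategy} is a deterministic tree-shaped system that accepts all
inputs. At the start and after each action it makes one proposal: to
execute $d\,b$ for some output $b$, or to wait forever. A system
\emph{contains} a strategy if the strategy unfolds part of its
$\top$-completion. A strategy is \emph{realisable} if it is a specification
other than $\top$. In a play between a component strategy and an
environment strategy, the earlier proposal is carried out and a coin
strategy settles ties.

A plain state $s$ of a total system is \emph{$\bot$-winning} if no
realisable environment strategy keeps all plays from $s$ away from $\bot$.
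It is \emph{$\top$-winning} if some realisable environment strategy and
some coin strategy force $\top$ against every strategy that the system
contains from $s$. The game versions of normalisation and realisation
collapse these states to $\bot$ and to $\top$ respectively.

We use two observations.
\begin{enumerate}
\item[(a)] \emph{If a deterministic specification $X\ne\top$ can execute
$w$, it contains a realisable strategy that can execute $w$.} Along $w$,
propose the next delay and action of $w$ if that action is an output.
Otherwise wait for the next delay of $w$ (possibly zero) and continue with
the proposal that (S4) supplies at that point. Away from $w$, use the
proposals supplied by (S4).
\item[(b)] \emph{If two opposing realisable strategies can both execute
$w$, some play follows $w$ until it is exhausted or $\bot$ is reached.}
Neither strategy proposes an action earlier than the next action of $w$, so
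it suffices to let the coin favour the owner of that action.
\end{enumerate}

\begin{proposition}
For a tame specification $P$, the $\bot$-winning states of $P^D$ are
exactly those that normalisation collapses. For a non-zeno total system
$M$, if the game version of realisation returns a specification, then its
verdict is $\V{M^R}$.
\end{proposition}

\begin{proof}
Whether backpropagation collapses a state does not depend on the choice of
initial state. Let $s$ be a plain state of $P^D$, and let $X$ be the
$\top$-removal of $P^D$ started at $s$. This is a deterministic
specification, since a set of states inherits (S3) and (S4) from any of its
members. The state $s$ is collapsed iff $X^\neg=\top$.

If $X^\neg\ne\top$, then by (a) it contains a realisable strategy $L$. We
have $\V{L}\ge\V{X^\neg}\ge-\V{X}$, so no play of $L$ reaches $\bot$.
Conversely, suppose that no play of a realisable environment strategy $L$
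reaches $\bot$. By (a) and (b), no trace $w$ has $\V{X}(w)+\V{L}(w)<0$.
Lemma~\ref{lem:real} then gives $\V{L}\ge\V{X^\neg}$, so $X^\neg\ne\top$.
This proves the first claim.

If backpropagation spares a plain state of $M$, then (a) provides a
strategy from that state which never reaches $\top$. So the state is not
$\top$-winning. The result $M'$ of the game version therefore satisfies
$\V{M}\le\V{M'}\le\V{M^R}$. If $M'$ is a specification,
Lemma~\ref{lem:real} gives $\V{M'}=\V{M^R}$.
\end{proof}

\paragraph{Remark}
The proviso in the second claim loses nothing, since $\simeq_r$ is defined
only on specifications. It cannot be omitted, however. Suppose that $M$
must emit $b$ at a time in $(1,2]$ and then idles. An input after time $1$
and before $b$ leads to $\top$, and every other input leads to $\bot$. The
waiting states after time $1$ are $\top$-winning. The earlier ones are not,
because an input planned for any fixed time after $1$ can be pre-empted by
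$b$. Collapsing the $\top$-winning states once thus leaves a timelock,
whereas backpropagation continues and returns $\top$.

\begin{thebibliography}{99}

\bibitem{AHS}
L.~de Alfaro, T.~A. Henzinger and M.~Stoelinga.
Timed interfaces.
In \emph{EMSOFT 2002}, LNCS 2491, Springer, 2002.

\bibitem{BV}
F.~Bujtor and W.~Vogler.
Error-pruning in interface automata.
\emph{Theoretical Computer Science} 597:18--39, 2015.

\bibitem{Chilton}
C.~Chilton.
\emph{An Algebraic Theory of Componentised Interaction}.
DPhil thesis, University of Oxford, 2013.

\bibitem{CKW12}
C.~Chilton, M.~Kwiatkowska and X.~Wang.
Revisiting timed specification theories: a linear-time perspective.
arXiv:1206.4504, 2012. Extended version: Technical Report CS-RR-12-04,
University of Oxford.

\bibitem{CKW13}
C.~Chilton, M.~Kwiatkowska and X.~Wang.
Revisiting timed specification theory II: realisability.
arXiv:1304.7590, 2013.

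\bibitem{David}
A.~David, K.~G. Larsen, A.~Legay, U.~Nyman and A.~Wasowski.
Timed I/O automata: a complete specification theory for real-time systems.
In \emph{HSCC 2010}, ACM, 2010.

\bibitem{DNH}
R.~De Nicola and M.~Hennessy.
Testing equivalences for processes.
\emph{Theoretical Computer Science} 34:83--133, 1984.

\bibitem{Dill}
D.~L. Dill.
\emph{Trace Theory for Automatic Hierarchical Verification of
Speed-Independent Circuits}.
MIT Press, 1989.

\bibitem{Goorden}
M.~A. Goorden, K.~G. Larsen, A.~Legay, F.~Lorber, U.~Nyman and A.~Wasowski.
Timed I/O automata: it is never too late to complete your timed
specification theory.
arXiv:2302.04529, 2023.

\bibitem{Incer}
I.~X. Incer Romeo, L.~Mangeruca, T.~Villa and A.~Sangiovanni-Vincentelli.
The quotient in preorder theories.
arXiv:2009.10886, 2020.

\bibitem{Negulescu}
R.~Negulescu.
Process spaces.
Technical Report CS-95-48, University of Waterloo, 1995.

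\bibitem{Verhoeff}
T.~Verhoeff.
\emph{A Theory of Delay-Insensitive Systems}.
PhD thesis, Eindhoven University of Technology, 1994.

\end{thebibliography}

\end{document}
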